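\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cover}{\operatorname{cover}}

\title{What Does Tuning the Trimming Threshold Cost?\\
Exact Worst-Case Conformal Coverage under Calibration Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a contaminated calibration sample is trimmed, the threshold is often chosen by looking at that same sample. The exact coverage theory of \citet{wang} excludes such a choice, and its lower bound is sharp only among bounds based on one scalar discrepancy. We remove both restrictions. For any set of candidate thresholds, we give an exact finite-sample identity for the lowest clean coverage that a selection rule can produce. We then minimise it exactly, given the contamination level, the retention probabilities, and arbitrary threshold-dependent bounds on the clean and dirty discrepancies. One explicit model is least favourable for every sample size and level. If each candidate has retained-to-clean discrepancy at most $d$, every selection rule has coverage at least $1-\pi^2\alpha/6-d$, and the constant $\pi^2/6$ is optimal. For a restricted range of retention probabilities we obtain a smaller, grid-free penalty and its exact asymptotic constant. A conditional version of the $\pi^2/6$ bound covers anomaly scores fitted by any algorithm on the calibration covariates.
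\end{abstract}

\section{Introduction}
An analyst who distrusts a calibration sample rarely commits to a trimming threshold in advance. Several thresholds are tried, the resulting prediction sets are compared, and one is reported. It may well be the shortest. The same observations then decide both which points are kept and where the conformal cutoff lies.

For a threshold $t$ fixed in advance, \citet{wang} gives an exact account. The calibration sample has law $P^\star=(1-\varepsilon)P+\varepsilon Q$, and the test point has law $P$. Keeping the points with anomaly score $S\le t$ produces an i.i.d.\ sample from
\[
R_t=P^\star(\,\cdot\mid S\le t).
\]
Theorem~1 of that paper expresses clean coverage as a binomial mixture of beta integrals. It yields the lower bound $1-\alpha-d_t$, where $d_t$ is a one-sided gap between the score distributions under $R_t$ and $P$. Theorem~2 there finds the exact worst case when only a bound on $d_t$ is known.

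Two problems are left open. First, a threshold chosen from the sample destroys the i.i.d.\ structure. The available substitute is a union bound over a finite grid $\T$, with penalty $\sqrt{\log(2|\T|/\beta)/(2N_t)}$ at confidence $1-\beta$ and retained count $N_t$. Second, the diagnostic that explains when trimming helps has separate clean and dirty components. The worst coverage compatible with these components is not identified, even at a fixed threshold.

We solve the two problems together. Coverage falls to a given level at some candidate threshold exactly when a two-type counting path crosses a line. The crossing probability is monotone in the joint distribution function of the anomaly and nonconformity scores. The componentwise constraints give a pointwise upper bound on that function, and this bound is itself a joint distribution function. It therefore defines a least favourable model, and gives the exact worst case for all candidate sets and discrepancy profiles.

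The worst case has simple consequences. Suppose that there are $m$ calibration points, and that each candidate has $d_t\le d$ and retention probability in $[\mu_-,\mu_+]$. However the threshold is selected, clean coverage is at least
\begin{equation}\label{eq:intro}
1-d-\min\Bigl\{\frac{\pi^2}{6}\alpha,\ \alpha+\sqrt{\alpha(1-\alpha)w}+(1-\alpha)w\Bigr\},
\qquad
w=\frac{1}{m+1}\Bigl(\frac1{\mu_-}-\frac1{\mu_+}\Bigr).
\end{equation}
The number of candidates plays no role. The first entry of the minimum is valid even when almost every point may be discarded. The second reduces to $\alpha$ for a single candidate.

\section{Background}
\emph{Split conformal prediction.} Let $Z=(X,Y)$ and let $A(Z)$ be a real nonconformity score, built without the calibration data. Given $n$ calibration scores, the cutoff $\hat\tau$ is their $r_n$-th smallest value, where $r_n=\lceil(n+1)(1-\alpha)\rceil$. It is $+\infty$ if $r_n=n+1$. Under exchangeability, the set $\{y:A(x,y)\le\hat\tau\}$ has coverage at least $1-\alpha$ \citep{vovk2005,lei}. For continuous i.i.d.\ scores and $r_n\le n$, its coverage given the calibration sample has a beta law \citep{vovk2012}.

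\emph{Contamination and trimming.} We use the mixture model of \citet{huber}. The closest work is \citet{wang}, from which we take the setting, the retained law and the diagnostic quantities. \citet{clarkson} study untrimmed calibration under contamination, and \citet{bashari} study the cleaning of a reference sample for outlier detection. Without trimming, \citet{barber} bound clean miscoverage by $\alpha/(1-\varepsilon)$. \citet{zhang} show that the corresponding level correction is asymptotically sharp. The multiplicative contamination factors below rest on the same idea.

\emph{Selection and time-uniform coverage.} \citet{yang} analyse the choice of the smallest among finitely many conformal sets, and \citet{hegazy} restore validity through stable selection. \citet{scharfstein} and \citet{hultberg} construct corrected cutoffs that remain valid along a growing i.i.d.\ sample. The former observe that validity at all random times is a statement about the expected minimum coverage, and we use the same reduction. Trimming also produces a growing sample, ordered by $S$. However, its scores are not identically distributed along this order, and they do not follow the test law. Our comparison theorem connects the two settings.

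\emph{Probabilistic tools.} Pointwise comparison of joint distribution functions is familiar from the concordance order \citep{tchen}. Our envelope lemma uses a lattice argument in the style of \citet{topkis}. The closed forms use the ballot theorem of \citet{takacs}. For integer $1/\alpha$, the constant $\kappa(\alpha)$ in Theorem~\ref{thm:cost} is the probability that the proportion of one colour in a standard P\'olya urn ever exceeds $1-\alpha$. Such probabilities were evaluated by \citet{schulte}, so the constant itself is not new. Our tail bounds use the classical exponential-martingale method \citep{ville,hoeffding}; \citet{katsevich} apply it similarly to false discovery proportions along a path.

\section{Methodology}
We condition throughout on the stage at which $A$ and the real anomaly score $S$ are constructed. The observations $Z_1,\dots,Z_m$ are i.i.d.\ from $P^\star=(1-\varepsilon)P+\varepsilon Q$, and $\alpha\in(0,1)$. We allow $\varepsilon\in[0,1]$. The endpoint $\varepsilon=1$ represents a calibration law with no mixture relation to $P$. Both scores may have atoms.

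\subsection{Setup and selection rules}
Write $F(a)=P(A\le a)$, with $F(+\infty)=1$. For a law $\nu$, put
\[
d(\nu)=\sup_{a\in\R}\bigl\{\nu(A\le a)-F(a)\bigr\}_+ .
\]
Fix a nonempty candidate set $\T\subseteq\R\cup\{+\infty\}$, which may be uncountable. For $t\in\T$, let $N_t$ be the number of observations with $S(Z_i)\le t$. Let $\hat\tau_t$ be the conformal cutoff computed from them. The retention probabilities and the retained mixture coefficient are
\[
p_c(t)=P(S\le t),\qquad p_d(t)=Q(S\le t),\qquad
\mu_t=P^\star(S\le t),\qquad
\tilde\varepsilon_t=\varepsilon p_d(t)/\mu_t .
\]
The retained, clean and dirty discrepancies are
\[
d_t=d(R_t),\qquad
\Delta_t=d\bigl(P(\,\cdot\mid S\le t)\bigr),\qquad
D_t=d\bigl(Q(\,\cdot\mid S\le t)\bigr).
\]
Each of $\tilde\varepsilon_t,d_t,\Delta_t,D_t$ is set to zero if its conditioning event is null.

A \emph{selection rule} $\hat t$ is any measurable $\T$-valued function of the calibration sample and of independent randomness. For an independent test point $Z_{\rm new}\sim P$, its coverage is
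\[
\cover(\hat t)=\Pp\{A(Z_{\rm new})\le\hat\tau_{\hat t}\}=\E F(\hat\tau_{\hat t}).
\]
We study the lowest realised coverage,
\[
\Gamma=\min_{t\in\T}F(\hat\tau_t).
\]
Every rule satisfies $F(\hat\tau_{\hat t})\ge\Gamma$. Equality holds for the \emph{shortest-set rule}, which minimises $\hat\tau_t$ and needs no knowledge of $P$ or $Q$. Lemma~\ref{lem:measurable} settles attainment and measurability.

\subsection{Exact coverage and finite-sample sharpness}
Let $U_1,\dots,U_m$ be i.i.d.\ uniform on $[0,1]$. For a family $c=(c_t)_{t\in\T}$ with $0\le c_t\le\mu_t$, define
\[
W_t(c)=\alpha\,\#\{i:U_i\le c_t\}-(1-\alpha)\,\#\{i:U_i>1-\mu_t+c_t\},
\]
and the \emph{crossing probability}
\begin{equation}\label{eq:Pi}
\Pi(c)=\sup_{\T'\subseteq\T\text{ finite}}
\Pp\{W_t(c)\ge1-\alpha\text{ for some }t\in\T'\}.
\end{equation}
Besides $c$, it depends only on $m$, $\alpha$ and $\mu=(\mu_t)_{t\in\T}$.

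\begin{theorem}[Exact coverage identity under same-sample selection]\label{thm:identity}
Let $c_t(u)=P^\star\{S\le t,\ F(A)\le u\}$. Then
\[
\Pp(\Gamma\le u)=\Pi(c(u))\quad(0\le u<1),
\qquad
\min_{\hat t}\cover(\hat t)=1-\int_0^1\Pi(c(u))\,du .
\]
Moreover, $\Pi(c)\le\Pi(c')$ whenever $0\le c_t\le c'_t\le\mu_t$ for every $t\in\T$.
\end{theorem}

For one candidate, this is Theorem~1 of \citet{wang}, written through the distribution function of coverage.

We next minimise over all models consistent with the full diagnostic. Fix $\varepsilon$ and the distribution functions $p_c,p_d$. Fix arbitrary budgets $\bar\Delta_t,\bar D_t\in[0,1]$, $t\in\T$. No monotonicity or continuity in $t$ is required. Let $\mathfrak M$ be the class of models $(P,Q,A,S)$ with these $\varepsilon,p_c,p_d$ and with
\[
\Delta_t\le\bar\Delta_t,\qquad D_t\le\bar D_t\qquad(t\in\T).
\]
For $x,u\in[0,1]$, define the envelopes
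\begin{align*}
\Phi_c(x,u)&=\min\Bigl\{x,\ u,\ \inf_{s\in\T}\bigl[p_c(s)(u+\bar\Delta_s)+(x-p_c(s))_+\bigr]\Bigr\},\\
\Phi_d(x,u)&=\min\Bigl\{x,\ \inf_{s\in\T}\bigl[p_d(s)(u+\bar D_s)+(x-p_d(s))_+\bigr]\Bigr\},\\
\bar c_t(u)&=(1-\varepsilon)\Phi_c(p_c(t),u)+\varepsilon\,\Phi_d(p_d(t),u).
\end{align*}

\begin{theorem}[Exact worst case within the componentwise class]\label{thm:sharp}
Every model in $\mathfrak M$ and every selection rule satisfy
\begin{equation}\label{eq:dominance}
\Pp\{F(\hat\tau_{\hat t})\le u\}\le\Pi(\bar c(u)),\qquad 0\le u<1.
\end{equation}
There is one model in $\mathfrak M$ for which the shortest-set rule gives equality for all $m$, $\alpha$ and $u$. In this model $S(x,y)=x$ and $A(x,y)=|y|$. Consequently,
\begin{equation}\label{eq:minimax}
\min_{\mathfrak M}\ \min_{\hat t}\ \cover(\hat t)=1-\int_0^1\Pi(\bar c(u))\,du .
\end{equation}
\end{theorem}

The theorem gives the best possible marginal guarantee and, through \eqref{eq:dominance}, the best possible high-probability guarantee. With $\varepsilon=1$ we have $\mu_t=p_d(t)$ and $d_t=D_t$. Thus it also solves the scalar problem, with any profile of bounds on $d_t$; see Remark~\ref{rem:endpoint}.

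At a single threshold, it makes the componentwise diagnostic exact.

\begin{corollary}[Sharp fixed-threshold diagnostic]\label{cor:fixed}
Let $\T=\{t\}$, drop $t$ from the notation, and assume $p_c>0$ and $\varepsilon<1$. Put
\[
g(u)=(1-\tilde\varepsilon)\min\{1,\,u/p_c,\,u+\bar\Delta\}+\tilde\varepsilon\min\{1,\,u+\bar D\},
\]
and $g^{\leftarrow}(b)=\inf\{u\in[0,1]:g(u)\ge b\}$. The minimum coverage over $\mathfrak M$ is
\begin{equation}\label{eq:fixed}
\sum_{n=0}^m\binom mn\mu^n(1-\mu)^{m-n}\,\E g^{\leftarrow}(B_n),
\qquad B_n\sim\mathrm{Beta}(r_n,n+1-r_n),
\end{equation}
where the expectation is read as one if $r_n=n+1$. It tends to $g^{\leftarrow}(1-\alpha)$ as $m\to\infty$. For every $m$, it is at least
\begin{equation}\label{eq:twobounds}
\max\Bigl\{1-\alpha-(1-\tilde\varepsilon)\bar\Delta-\tilde\varepsilon\bar D,\ \
1-\bar\Delta-\frac{\alpha}{1-\tilde\varepsilon}\Bigr\}.
\end{equation}
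\end{corollary}

The first entry in \eqref{eq:twobounds} is the mixture diagnostic of \citet{wang}. The second is a trimmed version of the bound of \citet{barber}. Each replaces $g$ by an affine majorant.

\subsection{Selection cost: closed forms}
Uniform budgets lead to a simpler comparison. In the \emph{neutral experiment} there is no contamination, $S$ has the law it had under $P^\star$, and $A$ is uniform on $[0,1]$ and independent of $S$. Let $M$ denote $1-\Gamma$ in this experiment. Write $\preceq$ for the usual stochastic order.

\begin{corollary}[Reduction to the neutral experiment]\label{cor:neutral}
Let $\delta\in[0,1]$ and $\theta\in(0,1]$. Assume one of the following:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $d_t\le\delta$ for all $t\in\T$, and $\theta=1$;
\item $\Delta_t\le\delta$ and $\tilde\varepsilon_t\le1-\theta$ for all $t\in\T$.
\end{enumerate}
Then $1-\Gamma\preceq\delta+M/\theta$. In particular, every selection rule satisfies
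\begin{equation}\label{eq:transfer}
\cover(\hat t)\ge1-\delta-\E M/\theta .
\end{equation}
Over all selection rules and all models with the given $\mu$ that satisfy (a), the largest miscoverage is exactly $\E[\min\{1,\delta+M\}\one\{M>0\}]$.
\end{corollary}

For one candidate, the last statement is Theorem~2 of \citet{wang}. For many candidates, it shows that dependence between $S$ and $A$ cannot increase the worst-case loss, once the discrepancies are bounded. It remains to compute $\E M$. With $\psi$ the digamma function, define
\[
\kappa_m(\alpha)=\sum_{k=1}^{\lfloor\alpha(m+1)\rfloor}\frac{\alpha(1-\alpha)}{k(k-\alpha)},
\qquad
\kappa(\alpha)=\lim_{m\to\infty}\kappa_m(\alpha)=(1-\alpha)\{\psi(1)-\psi(1-\alpha)\}.
\]

\begin{theorem}[The cost of same-sample selection]\label{thm:cost}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $m$ and $\T$,
\[
\E M\le\kappa_m(\alpha)<\kappa(\alpha)<\frac{\pi^2}{6}\alpha .
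\]
The first inequality is an equality if $1/\alpha$ is an integer, $\T=\R$, and $S$ has no atoms under $P^\star$. Also, $\kappa(\alpha)/\alpha\to\pi^2/6$ as $\alpha\downarrow0$.
\item Suppose $0<\mu_-\le\mu_t\le\mu_+\le1$ on $\T$, and define $w$ as in \eqref{eq:intro}. Then
\[
\E M\le\alpha+\sqrt{\alpha(1-\alpha)w}+(1-\alpha)w .
\]
\item Suppose $\{\mu_t:t\in\T\}=[\mu_-,\mu_+]$ with $\mu_->0$. As $m\to\infty$ with $\alpha,\mu_-,\mu_+$ fixed,
\[
\E M=\alpha+\sqrt{\tfrac2\pi\,\alpha(1-\alpha)w}+o(m^{-1/2}).
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii), with \eqref{eq:transfer}, prove \eqref{eq:intro}. The neutral experiment is itself a model with $d_t=0$. Hence $\pi^2/6$ cannot be lowered, and the leading penalty in (ii) is within a factor $\sqrt{\pi/2}$ of the asymptotic truth.

The bound is easily inverted. For a target miscoverage $\alpha_0\in(\delta,1)$, run the usual procedure at level
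\[
\alpha=6\theta(\alpha_0-\delta)/\pi^2 .
\]
Coverage is then at least $1-\alpha_0$ after any choice from $\T$. Part (ii) permits a much smaller correction when the candidates retain similar amounts of data.

\subsection{Fitted scores and unscreened candidates}
\paragraph{Scores fitted on the calibration covariates.}
An anomaly detector is often trained on $X_1,\dots,X_m$ themselves. Then $R_t$ is no longer the law of a retained point. We replace it by an average of conditional laws.

Let $\mathcal H$ be a sigma-field given which $Z_1,\dots,Z_m$ are independent, with regular conditional laws $\nu_1,\dots,\nu_m$. For example, $\mathcal H$ may be generated by the covariates and the detector's random seed. Let $\mathcal I$ be a nonempty $\mathcal H$-measurable family of nested nonempty index sets, such as the sublevel sets of the fitted score. For $I\in\mathcal I$, let $\hat\tau_I$ be the cutoff computed from $I$, and put $R_I=|I|^{-1}\sum_{i\in I}\nu_i$.

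\begin{proposition}[Arbitrary covariate-fitted anomaly scores]\label{prop:fitted}
Suppose that $\mathcal H$-measurable $\delta\ge0$ and $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:fittedcondition}
R_I\{F(A)>u\}\ge\theta(1-u-\delta)\qquad(I\in\mathcal I,\ 0\le u<1).
\end{equation}
The choice $\theta=1$, $\delta=\max_{I}d(R_I)$ is always admissible. Put $n_0=\min_I|I|$ and $V=\max_I\{1-F(\hat\tau_I)\}$. For $\beta\in(0,1)$ and $\ell=\log(1/\beta)$, with probability at least $1-\beta$ given $\mathcal H$,
\begin{equation}\label{eq:fittedtail}
V\le\delta+\frac1\theta\min\Bigl\{\frac{\alpha\ell}{1-\beta},\ \ \alpha+\sqrt{\frac{2\alpha\ell}{n_0}}+\frac{2\ell}{n_0}\Bigr\}.
\end{equation}
Furthermore,
\[
\E(V\mid\mathcal H)\le\delta+\frac1\theta\min\Bigl\{\frac{\pi^2}6\alpha,\ \ \alpha+\sqrt{\frac{\pi\alpha}{2n_0}}+\frac2{n_0}\Bigr\}.
\]
\end{proposition}

The detector needs no stability or complexity bound, and the final threshold may depend on the responses. As an example, suppose $A$ is independent of $X$ under $P$, and add the latent contamination labels to $\mathcal H$. Each clean observation then has conditional score distribution $F$. So \eqref{eq:fittedcondition} holds with $\delta=0$ and with $\theta$ the smallest clean fraction among the candidate sets, provided this fraction is positive.

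\paragraph{Paying only for the selected discrepancy.}
A candidate set may contain poor thresholds that a sensible rule seldom picks. The next bound charges only for the rule's own choices. It also allows several anomaly scores.

\begin{proposition}[Unscreened selection]\label{prop:local}
Fix anomaly scores $S_1,\dots,S_H$, and let $d_{h,t}$ be the retained discrepancy of $S_h$ at threshold $t$. Let $(\hat h,\hat t)$ be any same-sample choice from $\{1,\dots,H\}\times(\R\cup\{+\infty\})$, and put $\bar d=\E d_{\hat h,\hat t}$. Its clean miscoverage is at most
\[
\bar d+\alpha\bigl\{4+\log H+\log(1+\bar d/\alpha)\bigr\}.
\]
Even for $H=1$ and $\varepsilon=0$, no bound $\bar d+\alpha\{C+b\log(1+\bar d/\alpha)\}$ with absolute constants $C$ and $0\le b<1$ holds in general.
\end{proposition}

\section{Numerical Results}
We evaluate our formulas at published inputs. No new simulations are reported, and no proof depends on this section.

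\paragraph{Unrestricted selection.}
Table~\ref{tab:kappa} gives the exact worst-case miscoverage over all sample sizes when $d_t=0$. \citet{scharfstein} simulate the minimum coverage of uncorrected split conformal prediction along a clean stream. From 100 replications they report $0.838$ at $\alpha=0.1$ and $0.684$ at $\alpha=0.2$. The corresponding values of $1-\kappa(\alpha)$ are $0.840$ and $0.690$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $0.20$ & $0.10$ & $0.05$ & $0.01$\\
\midrule
$\kappa(\alpha)$ & $0.3102$ & $0.1599$ & $0.0811$ & $0.0164$\\
$\kappa(\alpha)/\alpha$ & $1.55$ & $1.60$ & $1.62$ & $1.64$\\
\bottomrule
\end{tabular}
\caption{Worst-case miscoverage under unrestricted threshold selection with zero discrepancy.}
\label{tab:kappa}
\end{table}

\paragraph{Score-visible separation.}
Table~1 of \citet{wang} has $m=320$, $\alpha=0.1$ and three thresholds. Its entries give $\mu_t\in[0.7595,0.7919]$ and $d_t\le0.0138$. Theorem~\ref{thm:cost}(ii) bounds the selection penalty by $0.0041$. Any same-sample choice among these thresholds therefore has coverage at least $0.882$. In comparison, the finite-grid penalty exceeds $\sqrt{(\log 6)/640}>0.05$ at every confidence level.

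\paragraph{No separation.}
The no-separation row of Table~2 in that paper has $p_c=0.942$, $\tilde\varepsilon=0.2002$, $\Delta=0.0037$ and $D=0.94$. The reported mixture diagnostic is $0.7081$, while the observed coverage is $0.8754$. Corollary~\ref{cor:fixed} guarantees $0.871$. Here the second entry of \eqref{eq:twobounds} equals $g^{\leftarrow}(1-\alpha)$, so it is the exact large-sample worst case for these inputs.

\section{Discussion}
Exact finite-sample analysis of trimming does not require a threshold fixed in advance. The retained sets are nested, so selection among them is a single crossing problem. The clean and dirty constraints determine a least favourable model for that problem. Under a uniform discrepancy bound, selection multiplies the $\alpha$ term by at most $\pi^2/6$, and it costs far less over a narrow range of retention probabilities.

As in \citet{wang}, the discrepancies are population quantities. A numerical guarantee needs outside information about them. Our exact results concern the standard conformal rank and one fixed anomaly score. For covariate-fitted scores and finite libraries we give bounds, not exact worst cases. Detectors trained freely on the calibration responses are not covered.

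\appendix

\section{Appendix roadmap}
Appendix~\ref{app:technical} deals with uncountable candidate sets, atoms and the endpoint $\varepsilon=1$. Appendix~\ref{app:auxiliary} proves the envelope lemma and the ballot estimate. Appendix~\ref{app:proofs} proves the results of the main text in the order stated.

\section{Technical remarks and edge cases}\label{app:technical}

\begin{lemma}[Countable reduction]\label{lem:measurable}
There is a countable $\T_0\subseteq\T$ which, for every sample, produces the same retained index sets as $\T$. Hence $\Gamma$ is measurable, and a measurable shortest-set rule exists.
\end{lemma}

\begin{proof}
Take a countable dense subset of $\T\cap\R$. Add the countably many points of $\T\cap\R$ that are isolated from the right, and add $+\infty$ if it belongs to $\T$. Every other $t\in\T$ is a decreasing limit of points of this set. For a given sample, $\{i:S(Z_i)\le t\}$ is constant on a right neighbourhood of $t$. This proves the first claim. There are at most $m+1$ retained sets, so the smallest cutoff is attained. Choose its first minimiser in an enumeration of $\T_0$.
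\end{proof}

For $u\in[0,1)$, let $\Lambda_u=\{z:F(A(z))\le u\}$. Call points of $\Lambda_u$ \emph{low} and all other points \emph{high}.

\begin{lemma}[Low and high points]\label{lem:low}
Let $u\in[0,1)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every law $\nu$ satisfies $\nu(\Lambda_u)\le u+d(\nu)$. In particular, $P(\Lambda_u)\le u$.
\item Let $\zeta_i=\one\{Z_i\notin\Lambda_u\}$. For every index set $I$,
\[
F(\hat\tau_I)\le u\quad\Longleftrightarrow\quad\sum_{i\in I}(\alpha-\zeta_i)\ge1-\alpha .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\{a\in\R:F(a)\le u\}$ is empty or is an increasing union of half-lines $(-\infty,a_j]$ with $F(a_j)\le u$. For each of them, $\nu(A\le a_j)\le u+d(\nu)$. Taking the limit gives (i).

For (ii), put $n=|I|$. Since $F$ is nondecreasing, $F(\hat\tau_I)\le u$ holds exactly when at least $r_n$ points of $I$ are low. If $r_n=n+1$, both statements are false. The number of low points is an integer, so the condition is $n-\sum_{i\in I}\zeta_i\ge(1-\alpha)(n+1)$. Rearranging gives the claim.
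\end{proof}

\begin{remark}[The scalar class and genuine mixtures]\label{rem:endpoint}
The scalar worst cases are attained at $\varepsilon=1$, but the infima are unchanged if we range over all $\varepsilon<1$. Take an extremal calibration law $Q$ from the proofs below; its clean score law is uniform. Let $P$ have the same law of $S$ as $Q$, with $A$ uniform and independent of $S$. The mixture $(1-\varepsilon)P+\varepsilon Q$ has the same retention probabilities as $Q$, and discrepancies no larger. The two sample laws are within $m(1-\varepsilon)$ in total variation. Now let $\varepsilon\uparrow1$.
\end{remark}

\section{Auxiliary results}\label{app:auxiliary}

\subsection{The envelope is a distribution function}

\begin{lemma}[Envelope lemma]\label{lem:envelope}
Let $\mathcal F\subseteq[0,1]\times[0,\infty)$ contain $(0,0)$, and put
\[
\Phi(x,u)=\inf_{(a,b)\in\mathcal F}\phi_{a,b}(x,u),
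\qquad
\phi_{a,b}(x,u)=au+b+(x-a)_+ ,\qquad x,u\in[0,1].
\]
Then $\Phi$ is the distribution function of a law on $[0,1]^2$ with uniform first marginal. If $(1,0)\in\mathcal F$, the second marginal is also uniform.
\end{lemma}

\begin{proof}
Each $\phi_{a,b}$ is nonnegative, nondecreasing and $1$-Lipschitz in each argument. So is $\Phi$. The pair $(0,0)$ gives $\Phi(x,u)\le x$. Since $a+(x-a)_+\ge x$, we get $\Phi(x,1)=x$. If $(1,0)\in\mathcal F$, then $\Phi(1,u)=u$, because $au+1-a\ge u$.

Let $x\le x'$ and $u\le u'$. We prove the rectangle inequality
\begin{equation}\label{eq:rectangle}
\Phi(x,u)+\Phi(x',u')\ge\Phi(x,u')+\Phi(x',u).
\end{equation}
Take any two members $\phi=\phi_{a,b}$ and $\phi'=\phi_{a',b'}$ of the family. If $a\le a'$, then
\[
\phi(x,u)+\phi'(x',u')-\phi(x,u')-\phi'(x',u)=(a'-a)(u'-u)\ge0 .
\]
If $a>a'$, then
\[
\phi(x,u)+\phi'(x',u')-\phi'(x,u')-\phi(x',u)=\int_x^{x'}\one\{a'<y\le a\}\,dy\ge0 .
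\]
In both cases, $\phi(x,u)+\phi'(x',u')\ge\Phi(x,u')+\Phi(x',u)$. Taking infima over $\phi$ and $\phi'$ gives \eqref{eq:rectangle}.

Extend $\Phi$ to $\R^2$ by truncating arguments at one and setting it to zero when an argument is negative. The extension is right-continuous and has the limits of a distribution function. Its rectangle increments are nonnegative, by \eqref{eq:rectangle}, monotonicity and nonnegativity. It therefore defines a probability law with the stated marginals.
\end{proof}

\subsection{Running miscoverage of an i.i.d.\ sequence}
We use the following ballot theorem \citep{takacs}. Let $(\chi_y)_{0\le y\le L}$ be a separable process with exchangeable increments, whose paths are nondecreasing step functions starting at zero. Then
\begin{equation}\label{eq:ballot}
\Pp(\chi_y\le y\text{ for all }0\le y\le L\mid\chi_L)=(1-\chi_L/L)_+ .
\end{equation}

Let $U_1,U_2,\dots$ be i.i.d.\ uniform. Let $M_n$ be one minus the $r_n$-th smallest of $U_1,\dots,U_n$, with $M_n=0$ if $r_n=n+1$. Put
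\[
M[n_0,n_1]=\max_{n_0\le n\le n_1}M_n,\qquad K=\frac{1-\alpha}{\alpha}.
\]

\begin{lemma}[Ballot estimate]\label{lem:ballot}
Let $0\le n_0\le n_1$ be integers.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E M[0,n_1]\le\kappa_{n_1}(\alpha)$, with equality if $1/\alpha$ is an integer.
\item With $\omega=(n_0+1)^{-1}-(n_1+1)^{-1}$,
\[
\E M[n_0,n_1]\le\alpha+\sqrt{\alpha(1-\alpha)\omega}+(1-\alpha)\omega .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a passage time.}
Fix $v\in(0,1)$ and call $U_i$ high if $U_i>1-v$. Let $T_j$ be the number of high terms before the $j$-th low term. Then
\[
M_n\ge v\quad\Longleftrightarrow\quad T_{r_n}\le n-r_n .
\]
The walk $(T_j)$ has i.i.d.\ geometric steps. It has the law of the integer-time skeleton of the negative binomial process $(T_x)_{x\ge0}$. This is the compound Poisson process with jumps of size $j\ge1$ at rate $v^j/j$, and
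\[
\Pp_v(T_x=j)=\binom{x+j-1}{j}(1-v)^xv^j .
\]
Put $G_s=T_{Ks}$, $s_0=\alpha(n_0+1)$, $s_1=\alpha(n_1+1)$, and
\[
\sigma=\inf\{s\ge s_0:s-G_s\ge1\}.
\]
For $s=\alpha(n+1)$ we have $Ks\le r_n$ and $n-r_n\le s-1$. Thus $T_{r_n}\le n-r_n$ implies $G_s\le s-1$, and
\begin{equation}\label{eq:passage}
\Pp(M[n_0,n_1]\ge v)\le\Pp_v(\sigma\le s_1).
\end{equation}
The path $s-G_s$ is right-continuous and has no upward jumps. If $s_0<\sigma<\infty$, then $\sigma-G_\sigma=1$, so $\sigma$ is an integer.

Suppose $n_0=0$. Then $s_0=\alpha<1$, so $\sigma>s_0$. If also $1/\alpha$ is an integer and $\sigma=k\le s_1$, put $n=k/\alpha-1\le n_1$. Then $r_n=Kk$ and $T_{r_n}=k-1=n-r_n$. Hence \eqref{eq:passage} is an equality in this case.

\emph{Step 2: the law of the passage time.}
Fix an integer $k>s_0$. Put $L=k-s_0$ and $\chi_y=G_k-G_{k-y}$. Then
\[
\{\sigma=k\}=\{G_k=k-1\}\cap\{\chi_y<y\text{ for all }0<y\le L\}.
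\]
Replacing the strict inequalities by weak ones changes this event by a null set. Indeed, $\chi_y=y$ forces $y$ to be an integer. Almost surely there is no jump there, and then $\chi_{y'}>y'$ for slightly smaller $y'$.

The process $\chi$ is independent of $G_{s_0}$, and $G_k=G_{s_0}+\chi_L$. On $\{G_k=k-1\}$, we have $L-\chi_L=\xi$, where $\xi=G_{s_0}-s_0+1$. So \eqref{eq:ballot} gives
\begin{equation}\label{eq:sigmalaw}
\Pp_v(\sigma=k)=b_k\,\Pp_v(G_k=k-1),
\qquad
b_k=\frac{\E_v(\xi_+\mid G_k=k-1)}{L}\le1 .
\end{equation}
Given $G_k=k-1$, the variable $G_{s_0}$ is beta-binomial with $k-1$ trials and shapes $Ks_0$ and $KL$. Thus $b_k$ does not depend on $v$. Under this conditional law,
\begin{equation}\label{eq:moments}
\E\xi=\frac Lk,
\qquad
\operatorname{Var}\xi=(k-1)\frac{s_0L}{k^2}\cdot\frac{Kk+k-1}{Kk+1}\le\frac{s_0L}{(1-\alpha)k}.
\end{equation}

Let $\bar\Pp=\int_0^1\Pp_v\,dv$. Integrating \eqref{eq:passage} gives $\E M[n_0,n_1]\le\bar\Pp(\sigma\le s_1)$. A beta integral and a telescoping sum give, for integers $j\ge0$,
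\begin{equation}\label{eq:mixed}
\bar\Pp(G_s=j)=\frac{Ks}{(Ks+j)(Ks+j+1)},
\qquad
\bar\Pp(G_s<j)=\frac{j}{Ks+j}.
\end{equation}
Since $K+1=1/\alpha$, we obtain
\begin{equation}\label{eq:term}
\bar\Pp(\sigma=k)=\frac{\alpha(1-\alpha)}{k-\alpha}\,b_k .
\end{equation}
If $n_0=0$, then $\xi\ge1-\alpha>0$, so $b_k=1/k$. Summing over $1\le k\le s_1$ proves (i).

\emph{Step 3: the start of the window.}
Let $f=s_0-\lfloor s_0\rfloor$ and $k_0=\lfloor s_0\rfloor+1$. For $s\ge s_0$, put $\rho(s)=\sqrt{1/s_0-1/s}$. By \eqref{eq:mixed} and $s_0-\alpha f\le k_0-\alpha$,
\[
\bar\Pp(\sigma=s_0)=\frac{\lfloor s_0\rfloor}{Ks_0+\lfloor s_0\rfloor}
=\alpha-\frac{\alpha(1-\alpha)f}{s_0-\alpha f}
\le\alpha-\frac{\alpha(1-\alpha)f}{k_0-\alpha}.
\]
This proves (ii) if $s_1<k_0$. Otherwise, put $L_0=k_0-s_0=1-f$. Using $b_{k_0}\le1$ in \eqref{eq:term},
\begin{equation}\label{eq:start}
\bar\Pp(\sigma\le k_0)\le\alpha+\frac{\alpha(1-\alpha)L_0}{k_0-\alpha}
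\le\alpha+\alpha\sqrt{1-\alpha}\,\rho(k_0).
\end{equation}
The last inequality is equivalent to $(1-\alpha)k_0\cdot L_0s_0\le(k_0-\alpha)^2$. Clearly $(1-\alpha)k_0\le k_0-\alpha$. Also $L_0s_0\le k_0-\alpha$. For $k_0=1$ this follows from $L_0s_0\le1-s_0\le1-\alpha$. For $k_0\ge2$ it follows from $L_0(k_0-L_0)\le k_0-1$, as $L_0\le1$.

\emph{Step 4: the remaining terms.}
Let $k>k_0$. By \eqref{eq:moments} and $\E\xi_+\le\E\xi+\frac12\sqrt{\operatorname{Var}\xi}$,
\[
b_k\le\frac1k+\frac{1}{2k\sqrt{1-\alpha}\,\rho(k)} .
\]
Moreover,
\[
\frac1{k(k-\alpha)}\le\frac1{k(k-1)}=\rho(k)^2-\rho(k-1)^2\le2\rho(k)\{\rho(k)-\rho(k-1)\}.
\]
Substitution in \eqref{eq:term} gives
\[
\bar\Pp(\sigma=k)\le\alpha(1-\alpha)\{\rho(k)^2-\rho(k-1)^2\}+\alpha\sqrt{1-\alpha}\,\{\rho(k)-\rho(k-1)\}.
\]
Sum over $k_0<k\le s_1$ and add \eqref{eq:start}. The result is
\[
\bar\Pp(\sigma\le s_1)\le\alpha+\alpha\sqrt{1-\alpha}\,\rho(s_1)+\alpha(1-\alpha)\rho(s_1)^2 .
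\]
Since $\rho(s_1)^2=\omega/\alpha$, this proves (ii).
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:identity}}
\begin{proof}
Fix $u\in[0,1)$. Write $c_t=c_t(u)$ and $e_t=\mu_t-c_t$. Let $n_t^-$ and $n_t^+$ count the low and high points retained at $t$. By Lemma~\ref{lem:low}(ii),
\[
F(\hat\tau_t)\le u\quad\Longleftrightarrow\quad\alpha n_t^--(1-\alpha)n_t^+\ge1-\alpha .
\]
Take candidates $t_1<\dots<t_J$, and set $t_0=-\infty$ and $c_{t_0}=e_{t_0}=0$. Split each stratum $\{t_{j-1}<S\le t_j\}$ into its low and high parts. Their $P^\star$-probabilities are the lengths of
\[
(c_{t_{j-1}},c_{t_j}]\qquad\text{and}\qquad(1-e_{t_j},1-e_{t_{j-1}}].
\]
These $2J$ intervals are disjoint, because $c_{t_J}+e_{t_J}\le1$. The sample counts in the $2J$ parts and the counts of $U_1,\dots,U_m$ in the $2J$ intervals therefore have the same multinomial law. Hence
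\[
\bigl(\alpha n_{t_j}^--(1-\alpha)n_{t_j}^+\bigr)_{j\le J}
\ \stackrel{d}{=}\ \bigl(W_{t_j}(c)\bigr)_{j\le J}.
\]
By Lemma~\ref{lem:measurable}, $\Pp(\Gamma\le u)$ is the supremum of $\Pp\{\min_{t\in\T'}F(\hat\tau_t)\le u\}$ over finite $\T'\subseteq\T$. Thus it equals $\Pi(c(u))$. Integration over $u$ gives $\E\Gamma$, which is the coverage of the shortest-set rule.

Finally, raising $c_t$ can only increase the first count in $W_t(c)$ and decrease the second. So $W_t(c)\le W_t(c')$ for every $t$ and every realisation. This proves monotonicity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
\emph{The bound.} Take a model in $\mathfrak M$, $u\in[0,1)$ and $s,t\in\T$. By Lemma~\ref{lem:low}(i),
\begin{align*}
P(\{S\le t\}\cap\Lambda_u)
&\le P(\{S\le s\}\cap\Lambda_u)+P(s<S\le t)\\
&\le p_c(s)(u+\bar\Delta_s)+(p_c(t)-p_c(s))_+ .
\end{align*}
The left side is also at most $p_c(t)$ and at most $u$. It is therefore at most $\Phi_c(p_c(t),u)$. The same argument, without the bound by $u$, gives $Q(\{S\le t\}\cap\Lambda_u)\le\Phi_d(p_d(t),u)$. Hence $c_t(u)\le\bar c_t(u)\le\mu_t$. Theorem~\ref{thm:identity} and $F(\hat\tau_{\hat t})\ge\Gamma$ now give \eqref{eq:dominance}.

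\emph{The least favourable model.} Apply Lemma~\ref{lem:envelope} to
\begin{align*}
\mathcal F_c&=\{(0,0),(1,0)\}\cup\{(p_c(s),p_c(s)\bar\Delta_s):s\in\T\},\\
\mathcal F_d&=\{(0,0)\}\cup\{(p_d(s),p_d(s)\bar D_s):s\in\T\}.
\end{align*}
We obtain pairs $(\xi_c,V_c)$ and $(\xi_d,V_d)$ in $[0,1]^2$ with distribution functions $\Phi_c$ and $\Phi_d$. The variables $\xi_c$, $\xi_d$ and $V_c$ are uniform. With $p^{\leftarrow}$ the lower generalised inverse of $p$, define
\[
P=\operatorname{Law}\bigl(p_c^{\leftarrow}(\xi_c),V_c\bigr),\qquad
Q=\operatorname{Law}\bigl(p_d^{\leftarrow}(\xi_d),V_d\bigr),
\]
and take $S(x,y)=x$ and $A(x,y)=|y|$. The anomaly score has the required distribution functions. Also $F(a)=a$ on $[0,1]$. For $a\in[0,1]$ and $t\in\T$,
\begin{align*}
P(S\le t,A\le a)&=\Phi_c(p_c(t),a)\le p_c(t)(a+\bar\Delta_t),\\
Q(S\le t,A\le a)&=\Phi_d(p_d(t),a)\le p_d(t)(a+\bar D_t).
\end{align*}
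The inequalities follow by taking $s=t$ in the envelopes. Outside $[0,1]$, all the score distribution functions agree. So the model lies in $\mathfrak M$.

The same displays show that $c_t(u)=\bar c_t(u)$ for all $t$ and $u$. By Theorem~\ref{thm:identity}, the shortest-set rule attains \eqref{eq:dominance}. The construction does not involve $m$, $\alpha$ or $u$. Integration gives \eqref{eq:minimax}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:fixed} and~\ref{cor:neutral}}
\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
For one candidate, $\bar c(u)=\mu g(u)$. The sum of the two counts in $W_t(\bar c(u))$ is $\mathrm{Binomial}(m,\mu)$. Given that it equals $n$, the first count is $\mathrm{Binomial}(n,g(u))$. Crossing means that this count is at least $r_n$. That is impossible if $r_n=n+1$. Otherwise it has probability
\[
\Pp\{B_n\le g(u)\}=\Pp\{g^{\leftarrow}(B_n)\le u\}.
\]
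Substitution in \eqref{eq:minimax} gives \eqref{eq:fixed}.

The function $g$ is continuous, concave and nondecreasing, with $g(1)=1$. It is therefore strictly increasing until it reaches one, and $g^{\leftarrow}$ is continuous. As $m\to\infty$, the retained count diverges in probability. Since $B_n\to1-\alpha$ in probability as $n\to\infty$, the limit follows by bounded convergence.

Finally, $g(u)$ is at most $u+(1-\tilde\varepsilon)\bar\Delta+\tilde\varepsilon\bar D$, and at most $(1-\tilde\varepsilon)(u+\bar\Delta)+\tilde\varepsilon$. Put $u=g^{\leftarrow}(B_n)$, so that $g(u)\ge B_n$. Taking expectations and using $\E B_n\ge1-\alpha$ gives \eqref{eq:twobounds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neutral}]
In the neutral experiment, $c_t(u)=\mu_tu$. So Theorem~\ref{thm:identity} gives
\begin{equation}\label{eq:neutrallaw}
\Pp(M\ge v)=\Pi((1-v)\mu),\qquad 0<v\le1 .
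\end{equation}
Return to the given model, and let $\delta<v\le1$. Lemma~\ref{lem:low}(i) gives
\[
\mu_t-c_t(1-v)\ge\theta\mu_t(v-\delta).
\]
Under (a), we apply the lemma to $R_t$. Under (b), we apply it to the retained clean component, whose mass is $(1-\tilde\varepsilon_t)\mu_t\ge\theta\mu_t$. By monotonicity of $\Pi$,
\[
\Pp(1-\Gamma\ge v)\le\Pi\bigl(\{1-\theta(v-\delta)\}\mu\bigr)=\Pp(\delta+M/\theta\ge v).
\]
For other $v$ the comparison is trivial. This proves the stochastic order and \eqref{eq:transfer}.

We have $\Gamma=1$ when all cutoffs are infinite. The probability of that event depends only on the law of $S$ under $P^\star$, and equals $\Pp(M=0)$. Under (a), it follows that
\[
1-\Gamma\preceq\min\{1,\delta+M\}\one\{M>0\}.
\]
For equality, take $\varepsilon=1$ and a uniform clean score. Under $Q$, let $A=(U-\delta)_+$, with $U$ uniform and independent of $S$. Then $d_t\le\delta$. Each finite cutoff is $(\tau-\delta)_+$, where $\tau$ is the corresponding cutoff in the neutral experiment. So $1-\Gamma$ has exactly the law on the right.
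\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}
\begin{proof}
In the neutral experiment, condition on the anomaly scores and sort the observations by them, breaking ties by index. The nonconformity scores remain i.i.d.\ uniform, and every retained set is an initial segment. With $n_0=\min_tN_t$ and $n_1=\max_tN_t$,
\[
M\le M[n_0,n_1]\le M[0,m].
\]

\emph{Part (i).} Lemma~\ref{lem:ballot}(i) gives $\E M\le\kappa_m(\alpha)$. If $\T=\R$ and $S$ has no atoms, every initial segment occurs almost surely. Then $M=M[0,m]$, which gives the equality case. The expression for $\kappa$ follows from the series
\[
\psi(1)-\psi(1-\alpha)=\sum_{k\ge1}\Bigl(\frac1{k-\alpha}-\frac1k\Bigr).
\]
We have $(1-\alpha)/(k-\alpha)\le1/k$, strictly for $k\ge2$. Hence $\kappa(\alpha)<\alpha\sum_kk^{-2}=\pi^2\alpha/6$. Dominated convergence gives the limit of $\kappa(\alpha)/\alpha$.

\emph{Part (ii).} The counts $n_0$ and $n_1$ are binomial, with success probabilities $a=\inf_t\mu_t$ and $b=\sup_t\mu_t$. For $N\sim\mathrm{Binomial}(m,p)$,
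\[
\E\frac1{N+1}=\frac{1-(1-p)^{m+1}}{(m+1)p}.
\]
Since $(1-p)^{m+1}/p$ is decreasing in $p$, we get $\E\omega\le(a^{-1}-b^{-1})/(m+1)\le w$. Apply Lemma~\ref{lem:ballot}(ii) conditionally, and then Jensen's inequality.

\emph{Part (iii).} By \eqref{eq:neutrallaw}, the law of $M$ depends on $\mu$ only through its set of values. We may therefore take $S$ uniform and $\T=[\mu_-,\mu_+]$. Fix $z\in\R$, and let $v=\alpha+z/\sqrt m\in(0,1)$. Put $\zeta_i=\one\{A(Z_i)>1-v\}$. By Lemma~\ref{lem:low}(ii),
\[
M\ge v\quad\Longleftrightarrow\quad\max_{x\in[\mu_-,\mu_+]}\Sigma_m(x)\ge1-\alpha,
\qquad
\Sigma_m(x)=\sum_{i\le N_x}(\alpha-\zeta_i).
\]
The $\zeta_i$ are i.i.d.\ $\mathrm{Bernoulli}(v)$ and independent of the counts. Also $N_x/m\to x$ uniformly in probability. Donsker's theorem for bounded triangular arrays gives
\[
m^{-1/2}\Sigma_m(x)\ \Rightarrow\ \sqrt{\alpha(1-\alpha)}\,\mathbb B(x)-zx
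\]
as processes, where $\mathbb B$ is standard Brownian motion. Put
\[
\Xi=\sqrt{\alpha(1-\alpha)}\max_{x\in[\mu_-,\mu_+]}\frac{\mathbb B(x)}x .
\]
The maximum of the limiting process has the same sign as $\Xi-z$. Hence $\Pp\{\sqrt m(M-\alpha)\ge z\}\to\Pp(\Xi\ge z)$ whenever $\Pp(\Xi=z)=0$. By time inversion and the reflection principle,
\[
\E\Xi=\sqrt{\alpha(1-\alpha)}\ \E\max_{1/\mu_+\le y\le1/\mu_-}\mathbb B(y)
=\sqrt{\frac2\pi\alpha(1-\alpha)\Bigl(\frac1{\mu_-}-\frac1{\mu_+}\Bigr)} .
\]

It remains to check uniform integrability. Only $v\in(0,1)$ matters, so $z^2\le m$. For $z>0$, the event $M\ge v$ requires either $n_0<m\mu_-/2$ or
\[
\max_{n\le m}\sum_{i\le n}(v-\zeta_i)\ge\tfrac12\mu_-z\sqrt m .
\]
Chebyshev's and Kolmogorov's inequalities bound these probabilities by $4/(\mu_-z^2)$ and $1/(\mu_-z)^2$. For $z\le-2/\mu_+$, the event $M<v$ requires $\Sigma_m(\mu_+)<1$. This sum has mean $\mu_+|z|\sqrt m$ and variance at most $m$. So the probability is at most $4/(\mu_+z)^2$. Both tails are $O(z^{-2})$ uniformly in $m$. Therefore $\sqrt m(\E M-\alpha)\to\E\Xi$, which proves (iii).
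\end{proof}

\subsection{Proof of Proposition~\ref{prop:fitted}}
\begin{proof}
Work conditionally on $\mathcal H$. Admissibility of $\theta=1$ and $\delta=\max_Id(R_I)$ follows from Lemma~\ref{lem:low}(i). Relabel the observations so that the members of $\mathcal I$ are initial segments.

Fix $v\in(\alpha,1)$ and put $u=1-\delta-v/\theta$. If $u<0$, the event $V\ge\delta+v/\theta$ is empty. Otherwise, let $\zeta_i=\one\{Z_i\notin\Lambda_u\}$ and $q_i=\E\zeta_i$. These indicators are independent. By \eqref{eq:fittedcondition}, the average of $q_i$ over each $I\in\mathcal I$ is at least $v$.

For $\lambda>0$, put $\varphi(q)=e^{\lambda\alpha}(1-q+qe^{-\lambda})$. This is positive, affine and decreasing on $[0,1]$. The arithmetic--geometric mean inequality gives
\[
\prod_{i\in I}\varphi(q_i)\le\varphi(v)^{|I|}\qquad(I\in\mathcal I).
\]
The products $\prod_{i\le n}e^{\lambda(\alpha-\zeta_i)}/\varphi(q_i)$ form a nonnegative martingale with mean one. Suppose $\varphi(v)\le1$. If $V\ge\delta+v/\theta$, Lemma~\ref{lem:low}(ii) shows that this martingale reaches $e^{\lambda(1-\alpha)}\varphi(v)^{-n_0}$. Ville's maximal inequality gives
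\begin{equation}\label{eq:ville}
\Pp(V\ge\delta+v/\theta)\le e^{-\lambda(1-\alpha)}\varphi(v)^{n_0}.
\end{equation}
We apply this with $v$ equal to each entry of the minimum in \eqref{eq:fittedtail}. Both exceed $\alpha$. An entry that is at least one needs no proof.

For the first entry, let $\eta(x)=(1-e^{-x})/x=\E e^{-xU}$, with $U$ uniform. Then $v=\alpha/\eta(\ell)$. Take $\lambda=\ell/(1-\alpha)$. Two decreasing functions of $U$ have nonnegative covariance, so $\eta(\lambda)\ge\eta(\lambda\alpha)\eta(\ell)$. Hence
\[
v\ge\frac{\alpha\,\eta(\lambda\alpha)}{\eta(\lambda)}=\frac{1-e^{-\lambda\alpha}}{1-e^{-\lambda}} .
\]
This says that $\varphi(v)\le1$. The right side of \eqref{eq:ville} is then at most $e^{-\ell}=\beta$.

For the second entry, take $\lambda=(v-\alpha)/v$. Then
\[
\log\varphi(v)\le\lambda\alpha-v(1-e^{-\lambda})\le-\lambda(v-\alpha)+\frac{v\lambda^2}2=-\frac{(v-\alpha)^2}{2v}.
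\]
With $x=\ell/n_0$ and $v=\alpha+\sqrt{2\alpha x}+2x$, we have $(v-\alpha)^2\ge2vx$. So \eqref{eq:ville} is again at most $\beta$.

Both entries are $\mathcal H$-measurable, so we may use the smaller. This proves \eqref{eq:fittedtail}, which bounds the conditional $(1-\beta)$-quantile of $V$. Integrate over $\beta$, using
\[
\int_0^1\frac{\log(1/\beta)}{1-\beta}\,d\beta=\frac{\pi^2}6,\qquad
\int_0^1\sqrt{\log(1/\beta)}\,d\beta=\frac{\sqrt\pi}2,\qquad
\int_0^1\log(1/\beta)\,d\beta=1 .
\]
This gives the bound on $\E(V\mid\mathcal H)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
\begin{proof}
\emph{Upper bound.} Apply Proposition~\ref{prop:fitted} to a neutral experiment, with $\mathcal H$ generated by the anomaly scores, $\delta=0$ and $\theta=1$. Empty retained sets have zero miscoverage and can be ignored. Since $\ell/(1-e^{-\ell})\le1+\ell$,
\[
\Pp\{M>\alpha(1+\ell)\}\le e^{-\ell}\qquad(\ell\ge0).
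\]
For integers $j\ge0$, let $\T_{h,j}=\{t:j\alpha\le d_{h,t}<(j+1)\alpha\}$. These sets are deterministic. Let $V_{h,j}$ be the largest realised miscoverage of score $S_h$ over $\T_{h,j}$, or zero if this set is empty. Put $E_{h,j}=(V_{h,j}/\alpha-j-2)_+$. Corollary~\ref{cor:neutral} gives $\Pp(E_{h,j}>\ell)\le e^{-\ell}$.

Let $\hat\jmath$ index the set containing the selected threshold, so that $\alpha\E\hat\jmath\le\bar d$. For $\lambda>0$, the miscoverage is at most
\[
\bar d+2\alpha+\alpha\,\E E_{\hat h,\hat\jmath}
\le\bar d+2\alpha+\lambda\bar d+\alpha\,\E\max_{h,j}(E_{h,j}-\lambda j).
\]
By a union bound, the last maximum exceeds $\ell\ge0$ with probability at most
\[
\frac{He^{-\ell}}{1-e^{-\lambda}}\le H(1+1/\lambda)e^{-\ell}.
\]
Its mean is therefore at most $1+\log H+\log(1+1/\lambda)$. Take $\lambda=\alpha/\bar d$, or let $\lambda\to\infty$ if $\bar d=0$.

\emph{Lower bound.} Let $\varepsilon=0$, and let $S=A$ be uniform on $[0,1]$. Then $d_t=1-t$ for $0<t\le1$. Fix $\gamma\in(b,1)$ and a large $L$. Put $y=\gamma\log L$ and $J=\lfloor L/y\rfloor$. Let $\alpha\downarrow0$ with $m=\lceil\alpha^{-1}+\alpha^{-1/2}\rceil$, and consider the thresholds
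\[
t_j=1-j\alpha y,\qquad 0\le j<J .
\]
Select the first $t_j$ for which $(t_j-\alpha y,t_j]$ contains no observation. If there is none, select $t_0$. Then $\bar d\le\alpha L$.

The counts in these $J$ intervals converge to independent Poisson variables with mean $y$. So the number of discarded points is bounded in probability. With probability tending to one, at least $1/\alpha$ points are retained and the selected cutoff is finite.

A finite cutoff is at most $\hat t$, so the realised miscoverage is then at least $d_{\hat t}$. It is at least $d_{\hat t}+\alpha y$ if an empty interval was found. When the cutoff is infinite, realised miscoverage minus $d_{\hat t}$ is at least $-\alpha L$. Hence
\[
\liminf_{\alpha\downarrow0}\frac{1-\cover(\hat t)-\bar d}{\alpha}
\ge y\bigl\{1-(1-L^{-\gamma})^J\bigr\}.
\]
As $L\to\infty$, we have $JL^{-\gamma}\to\infty$, and the right side is $(\gamma-o(1))\log L$. For large $L$ this exceeds $C+b\log(1+L)$, which is at least $C+b\log(1+\bar d/\alpha)$.
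\end{proof}

\end{document}
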